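\documentclass[preprint,12pt]{elsarticle}

\journal{}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\err{\mathrm{err}}
\newcommand\EQ{\mathit{EQ}}
\newcommand\pk[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{With Random Tie-Breaking and Vanishing Error, Symmetric Games Compute Exactly the Semilinear Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population protocol is Pavlovian if its rules come from a symmetric two-player game played in the win-stay, lose-shift manner. These protocols have been thought to be very weak.

We prove that if ties between best responses are broken at random, then every semilinear predicate, over any input alphabet, is computed by a single symmetric game with error probability $2^{-\Omega(n)}$ on $n$ agents. This holds without a leader and against every fair adaptive scheduler. Conversely, against such schedulers, no population protocol computes any other predicate with error tending to $0$.

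We also determine how much diversity in the input is needed to remove the error. Suppose that there are $k\ge 2$ input symbols, and consider the inputs in which at least $r$ symbols occur twice or more. If $r>\lceil k/3\rceil$, every semilinear predicate is computed by a symmetric game, without error, on all such inputs with at least $30k$ agents. If $r\le\lceil k/3\rceil$, there is a semilinear predicate for which every symmetric game has error at least $2^{-O(n)}$ on infinitely many such inputs. The games that we construct have ties. The negative results hold with or without ties.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Population protocols were proposed by Angluin et al.\ \cite{AADFP} as a model of anonymous finite-state agents that meet in pairs, in an order they do not control. A protocol computes a predicate if, in every fair execution, all agents eventually agree on its value. The computable predicates are exactly the semilinear ones \cite{AADFP,AAER}.

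Pairwise meetings are also the way games are played in a population. Bournez, Chalopin, Cohen and Koegler \cite{Playing,Symmetric} asked what is lost when the rules must come from a symmetric game played with the $PAVLOV$ behavior. A player whose payoff is high enough keeps its strategy, and any other player shifts to a best alternative against its last opponent. They gave such \emph{Pavlovian} protocols for a few problems, including majority and counting to $2$.

The restriction looks severe. The two players have no distinct roles, and the new state of a loser is essentially dictated by its opponent. With Rabie, the same authors later obtained all semilinear predicates from several \emph{asymmetric} games played in parallel \cite{Asymmetric}. They suggested there that symmetric games fail on most predicates, naming parity and counting to $5$.

We show that what is lost is only an exponentially small probability of success. The definition in \cite{Symmetric} allows a player to have several best responses. We let it pick one of them at random, while meetings remain under the control of a fair adversary who sees the whole past. There are two main results.

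\begin{enumerate}
\item The predicates computed by symmetric games with error tending to $0$ are exactly the semilinear ones (Corollary~\ref{cor:char}). With $k$ input symbols and $n\ge 60k$ agents, the error can be made at most $4(n+1)2^{-n/k}$.
\item Let $k\ge2$. Symmetric games compute all semilinear predicates without error, on the large inputs in which at least $r$ symbols occur twice or more, if and only if $r>\lceil k/3\rceil$ (Corollary~\ref{cor:third}). For smaller $r$, and in particular for unrestricted inputs, the error cannot in general decay faster than exponentially.
\end{enumerate}

The reason is that a few agents in suitable states can make the others follow an arbitrary protocol. The whole difficulty is to get started. Roughly speaking, each input symbol can be prepared to start the computation with one other symbol. Arranging the symbols in cycles of length three, as in rock--paper--scissors, gives the threshold $\lceil k/3\rceil$. Our lower bound shows that no other mechanism does better.

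Our constructions rely on ties, and we leave open whether games without ties have the same power. We do not classify the individual predicates computable without error on all inputs, and we do not study running times.

Section~\ref{sec:pp} defines protocols and their error, and Section~\ref{sec:games} defines Pavlovian protocols. Section~\ref{sec:construction} gives the construction behind both positive results. Section~\ref{sec:bound} proves the lower bound. Section~\ref{sec:power} proves that vanishing error never leads outside the semilinear predicates.

\paragraph{Related work}
The $PAVLOV$ behavior comes from the iterated prisoner's dilemma \cite{NS}, and its convergence on graphs is studied in \cite{Dyer}. Other game dynamics in population protocols are considered in \cite{ACKL}, where the goal is to approach an equilibrium.

The closest works are \cite{Playing,Symmetric,Asymmetric}. The arXiv version of \cite{Symmetric} states that Pavlovian protocols cannot count to $3$. We do not use this statement, because its proof does not cover a player that loses while playing a best response. Its idea of letting identical agents move in lock-step is, however, the starting point of Section~\ref{sec:lockstep}.

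Section~\ref{sec:power} extends the semilinearity theorem of Angluin, Aspnes, Eisenstat and Ruppert \cite{AAER} from zero error to vanishing error. We borrow from them the use of monoids of pumpable inputs and of separating hyperplanes. We combine it with the ordering and amalgamation of runs due to Jan\v{c}ar and Leroux \cite{Jancar,Leroux}; see \cite[Section~5.1]{LS}. Petri net methods were applied to the zero-error case in \cite{EGLM}. The adversary matters here: with a leader and uniformly random meetings, population protocols can simulate register machines with high probability \cite{AAE}.

\section{Population Protocols}
\label{sec:pp}

A protocol $(Q,\Sigma,\iota,\omega,\delta)$ consists of a finite set $Q$ of states, a finite input alphabet $\Sigma$, an input map $\iota:\Sigma\to Q$, an output map $\omega:Q\to\{0,1\}$, and a set $\delta$ of rules $(s,q)\to(s',q')$. Every pair is the left side of at least one rule, possibly a trivial one. We write $k=|\Sigma|$.

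An \emph{input} is a vector $x\in\N^\Sigma$ with $n=|x|\ge2$ agents, where $|x|$ is the sum of the coordinates. A \emph{configuration} is a vector of $\N^Q$. The initial configuration is $\iota(x)$, where $\iota$ is extended linearly, and a step applies a rule to two agents. An infinite execution is \emph{fair} if the set of configurations that it visits infinitely often is closed under steps. The protocol \emph{computes} a predicate $p$ if, in every fair execution from every input $x$, the outputs of all agents stabilize to $p(x)$.

\begin{theorem}[\cite{AADFP,AAER}]\label{thm:classical}
The predicates computed by population protocols are the semilinear predicates, that is, those definable in Presburger arithmetic.
\end{theorem}

A configuration is \emph{$o$-stable} if all agents output $o$ in every configuration reachable from it. Any part of an $o$-stable configuration is $o$-stable. There are finitely many configurations of each size, so a fair execution stabilizes to $o$ if and only if it reaches an $o$-stable configuration.

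We now separate the choice of the agents from the choice of the rule. A \emph{scheduler} picks the next ordered pair of agents, possibly at random, knowing the whole past. A rule with the corresponding left side is then drawn uniformly. The scheduler is \emph{fair} if the execution is fair with probability $1$. The uniform scheduler is fair, and so is any scheduler that becomes uniform after a bounded number of steps.

\begin{definition}[Error]
The error $\err(x)$ of a protocol for the predicate $p$ on the input $x$ is the supremum, over all fair schedulers, of the probability that the execution does not stabilize to $p(x)$.
\end{definition}

\begin{remark}\label{rem:error}
Suppose that some scheduler, fair or not, reaches with probability $\beta$ a configuration from which no $p(x)$-stable configuration is reachable. Then $\err(x)\ge\beta$: follow this scheduler for $T$ steps, continue uniformly, and let $T$ grow. In particular, $\err(x)=0$ if and only if every fair execution from $x$ stabilizes to $p(x)$.
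\end{remark}

A symbol $\sigma$ is \emph{repeated} in $x$ if $x_\sigma\ge2$. We denote by $X_r$ the set of inputs with at least $r$ repeated symbols. Note that $X_1$ contains all inputs with more than $k$ agents.

\section{From Games To Pavlovian Protocols}
\label{sec:games}

A symmetric game has a finite set of at least two strategies and a matrix $M$, where $M_{s,q}$ is the payoff of $s$ against $q$. Let $BR(q)$ be the set of strategies with the highest payoff against $q$. Let $BR_{\ne s}(q)$ be defined in the same way among the strategies other than $s$. As in \cite{Symmetric}, the threshold of satisfaction is normalized to $0$.

We say that $q$ \emph{beats} $s$ if $M_{s,q}<0$. Two strategies may beat each other, and a strategy may beat itself.

\begin{definition}[Pavlovian Protocol \cite{Symmetric}]
Put $N(s,q)=BR_{\ne s}(q)$ if $q$ beats $s$, and $N(s,q)=\{s\}$ otherwise. A protocol is Pavlovian if its states are the strategies of a symmetric game and its rules are
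\[
(s,q)\to(s',q')\qquad\text{for all } s'\in N(s,q),\ q'\in N(q,s).
\]
\end{definition}

Drawing a rule uniformly thus means that the two players break ties uniformly and independently.

\begin{remark}\label{rem:hostile}
If $q$ beats $s$ and $s\notin BR(q)$, then $N(s,q)=BR(q)$. If $q$ beats an element of $BR(q)$, then $q$ beats every strategy. In that case we call $q$ \emph{hostile}.
\end{remark}

We will describe games through the next lemma, a version with ties of an observation in \cite[Proposition~1]{Asymmetric}.

\begin{lemma}\label{lem:design}
Suppose that each strategy $q$ is given disjoint sets of strategies $L(q)$ and $B(q)\ne\emptyset$. There is a symmetric game in which $q$ beats exactly the elements of $L(q)$, and $N(s,q)=B(q)$ for all $s\in L(q)$.
\end{lemma}

\begin{proof}
Let $M_{s,q}$ be $1$ for $s\in B(q)$, $-1$ for $s\in L(q)$, and $0$ otherwise.
\end{proof}

\section{Pavlovian Protocols for Semilinear Predicates}
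\label{sec:construction}

\begin{theorem}\label{thm:random}
For every semilinear predicate over $k\ge1$ symbols, there is a Pavlovian protocol with $\err(x)\le4(n+1)2^{-n/k}$ on every input of size $n\ge60k$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $k\ge2$ and $r>\lceil k/3\rceil$. For every semilinear predicate, there is a Pavlovian protocol with $\err(x)=0$ on every input $x\in X_r$ of size at least $30k$. Moreover, $\err(x)=0$ on every input on which the predicate is false.
\end{theorem}

Both theorems come from one construction. A strategy can easily do a single job, namely beat one strategy $s$ and send it to one strategy $s'$. We call such a strategy a \emph{tool}. A \emph{hub} is a strategy that beats itself and has many tools as tied best responses. Two agents playing a hub can thus become any tools. If a third agent sends these tools back to the hub, a useless choice can always be undone.

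Our game has a permanent device of this kind, the \emph{engine}, whose agents have handed their inputs to others. It also has a temporary one, the \emph{starter}, whose agents still hold their inputs and whose purpose is to build the engine.

\subsection{The Game}

Fix a semilinear predicate $p$. Fix also a finite ordered set $\Lambda$ of \emph{labels}, a surjection $\lambda:\Lambda\to\Sigma$, and a map $f:\Lambda\to\Lambda$ without fixed points.

A \emph{packet} is a symbol $\pk{m\sigma}$ with $\sigma\in\Sigma$ and $m\in\{1,2,4\}$. It stands for $m$ copies of $\sigma$. Let $\Gamma$ be the set of packets. Applying $p$ to the total contents of a multiset of packets defines a semilinear predicate over $\Gamma$. By Theorem~\ref{thm:classical}, it is computed by some protocol $P=(Q,\Gamma,\iota,\omega,\delta)$, with $Q$ disjoint from $\Gamma$.

The \emph{reactions} are the rules of $P$ and the packing reactions
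\[
(\pk{\sigma},\pk{\sigma})\to(\pk{2\sigma},R_0),\qquad
(\pk{2\sigma},\pk{2\sigma})\to(\pk{4\sigma},H_0),
\]
where $R_0$ and $H_0$ are engine strategies introduced below. A \emph{task} is a pair of distinct strategies, written $s\mapsto s'$. Each hub $h$ has a list of tasks, and one tool $[h:s\mapsto s']$ for each of them. There are three kinds of strategies.

\paragraph{Data strategies}
These are the elements of $\Gamma\cup Q$, two \emph{ready} strategies $t_1,t_2$ for each reaction $t:(a_1,a_2)\to(b_1,b_2)$, and an \emph{announcement} $q^!$ for each $q\in Q$. We say that $a\in\Gamma\cup Q$ \emph{carries} $a$, that $t_m$ carries $a_m$, and that $q^!$ carries $q$. The \emph{data tasks} are
\[
a_m\mapsto t_m,\qquad t_m\mapsto a_m,\qquad q\mapsto q^!,\qquad q^!\mapsto q.
\]

\paragraph{Starter strategies}
For each $\sigma\in\Sigma$ there is a strategy $z_\sigma$, which carries $\pk{\sigma}$. It is the initial strategy of the agents with input $\sigma$. For each label $i$ there are a strategy $w_i$ and a set $K_i$ of strategies, all carrying $\pk{\lambda(i)}$. The set $K_i$ consists of
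\begin{itemize}
\item a hub $h_i$ and two strategies $u_i,u_i'$;
\item the tools of $h_i$, whose tasks are the data tasks, $h_i\mapsto u_i$ and $h_i\mapsto u_i'$;
\item two \emph{guards} $G^0_{ij},G^1_{ij}$ for each label $j\ne i$.
\end{itemize}
Each guard \emph{spares} one guard of the opposite direction. For $i<j$, the guard $G^c_{ij}$ spares $G^{1-c}_{ji}$, and $G^c_{ji}$ spares $G^c_{ij}$.

\paragraph{Engine strategies}
For $o\in\{0,1\}$ there are a strategy $R_o$, a hub $H_o$ and the tools of $H_o$. The tasks of $H_o$ are the data tasks, the task $s\mapsto\pk{\sigma}$ for each starter strategy $s$ carrying $\pk{\sigma}$, and the \emph{entry task} $\gamma\mapsto\iota(\gamma)$ for each packet $\gamma$. Let $W$ consist of $H_0$, $H_1$ and their tools. Engine strategies carry nothing.

\medskip
A strategy carrying $q\in Q$ outputs $\omega(q)$. The strategies $R_o$, $H_o$ and the tools of $H_o$ output $o$. All other strategies output $0$. The game is obtained from Lemma~\ref{lem:design} and the following table.

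\begin{center}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|l|l|}
\hline
Strategy & $L$ & $B$\\
\hline
$a\in\Gamma\cup Q$ & none & $a$\\
$t_1$ & $t_2$ & $b_2$\\
$t_2$ & $t_1$ & $b_1$\\
$q^!$ & $R_{1-\omega(q)}$ & $R_{\omega(q)}$\\
\hline
$z_\sigma$ & $z_\sigma$ & all $w_i$ with $\lambda(i)=\sigma$\\
$w_i$ & $w_i$ & $G^0_{i\,f(i)}$\\
$h_i$ & $h_i$ & all tools and guards of $K_i$\\
$G^c_{ij}$ & $K_j$, except $h_j$ and the spared guard & $h_j$\\
$u_i$ & $u_i'$ & $\pk{\lambda(i)}$\\
$u_i'$ & none & $u_i'$\\
\hline
$R_o$ & $W\setminus\{H_o\}$ & $H_o$\\
$H_o$ & $H_o$ & all tools of $H_o$\\
\hline
$[h:s\mapsto s']$ & $s$ & $s'$\\
\hline
\end{tabular}
\end{center}

The following properties are read off the table.

\begin{enumerate}
\item[(P1)] Of two guards $G^c_{ij}$ and $G^{c'}_{ji}$, exactly one beats the other. Every strategy of $K_j\setminus\{h_j\}$ is beaten by $G^0_{ij}$ or by $G^1_{ij}$.
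\item[(P2)] Both agents change only when $t_1$ meets $t_2$, or when one of $z_\sigma,w_i,h_i,H_o$ meets itself.
\item[(P3)] What an agent carries changes only when $t_1$ meets $t_2$, which performs the reaction $t$, or through an entry task.
\item[(P4)] No agent ever leaves $W$ or $\{R_0,R_1\}$. Agents enter these sets only through packing reactions.
\item[(P5)] Suppose that two agents play $H_o$ and a third plays $R_o$, or that two play $h_j$ and a third plays some $G^c_{ij}$. Then any task $s\mapsto s'$ of that hub can be applied to any further agent playing $s$, with no other net change.
\end{enumerate}
For (P5), both hub agents become the required tool, one of them acts, and the third agent sends them back to the hub.

\subsection{The Engine}

A configuration is \emph{running} if at least two agents are in $W$. By (P4), it then remains so.

\begin{lemma}\label{lem:engine}
A fair execution from $x$ that reaches a running configuration stabilizes to $p(x)$. In an execution that does not, all agents always output $0$.
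\end{lemma}

\begin{proof}
As long as the configuration is not running, no tool of the engine is present. So no agent carries a state of $P$, the only engine strategies that occur are $R_0$ and $H_0$, and all outputs are $0$.

For the first statement, it suffices to reach a $p(x)$-stable configuration from any reachable running one. In such a configuration, two packets of size $4$ have already been created. Hence a packet of size $2$ has been created too, and some agent plays some $R_o$. This agent can bring two agents of $W$ to $H_o$, so that all tasks of the engine are available by (P5).

Use these tasks to turn every agent that carries a packet $\gamma$ first into $\gamma$ and then into $\iota(\gamma)$. Let $y$ be the multiset of packets to which an entry task has been applied since the beginning of the execution. By (P3), the total contents of $y$ are $x$. Also $|y|\ge2$, because packets of size $4$ disappear only through entry tasks. By (P3) again, the carried states form a configuration reachable in $P$ from $\iota(y)$: an agent that enters late can be regarded as present but idle until then.

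From that configuration, $P$ can reach an $o'$-stable one, where $o'=p(x)$. Follow this path, making the two agents ready before each reaction. Then turn one data agent into an announcement. Let it change every $R_{1-o'}$ into $R_{o'}$, and let an agent playing $R_{o'}$ bring all agents of $W$ to $H_{o'}$.

Now no packet is left, and all states of $P$ carried in the future have output $o'$. So no engine strategy with output $1-o'$ can reappear. The configuration is $o'$-stable.
\end{proof}

\subsection{The Starter}

We say that the label $i$ is \emph{drawn} each time an agent moves to $w_i$.

\begin{lemma}\label{lem:starter}
Let $n\ge30|\Lambda|$. A fair execution in which, for some $i$, each of $i$ and $f(i)$ is drawn at least twice reaches a running configuration.
\end{lemma}

\begin{proof}
Suppose that it does not. No tool of the engine occurs before a running configuration, so we may disregard these tools.

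\emph{Step 1: once $K_j$ is occupied, it always holds at least two agents, one of which is outside $\{u_j,u_j'\}$.} Agents enter $K_j$ in pairs, as guards. An agent moves to $u_j$ or $u_j'$ only under the action of a tool of $h_j$, and that tool remains. An agent leaves $K_j$ only when it plays $u_j'$ and meets $u_j$. Both the agent playing $u_j$ and an agent of $K_j\setminus\{u_j,u_j'\}$ then remain.

\emph{Step 2: the execution becomes and remains armed.} Here a configuration is \emph{armed} if it contains a guard $G^c_{lj}$ such that $K_j$ is occupied. Such a guard changes only when it is beaten by a guard $G^{c'}_{l'l}$. The latter is unchanged by (P1), and $K_l$ remains occupied. So steps from non-running configurations preserve being armed.

By fairness, $K_i$ and $K_{f(i)}$ both become occupied. When $K_i$ does, a guard $G^0_{i\,f(i)}$ is created. If it is ever beaten, the configuration is armed at that moment. Otherwise the configuration is armed as soon as both sets are occupied.

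Take an armed configuration visited infinitely often. We will reach a running configuration from it, which contradicts fairness. We stop as soon as one is met.

\emph{Step 3: resetting.} In an armed configuration, let guards beat other agents for as long as possible. Each such step adds an agent to a hub, so the process ends. The result contains a guard $G^c_{lj}$ with $K_j$ occupied. The guard that it spares is absent, since it would beat $G^c_{lj}$. So all agents of $K_j$ play $h_j$. There are at least two of them, and (P5) applies.

\emph{Step 4: making the data agents carry eight copies of one symbol.} Let equal strategies $z_\sigma$ meet, and then equal strategies $w_l$, until at most one agent plays each. Then reset as in Step~3, and let $j$ be the label obtained there.

Suppose that the data agents carry at most seven copies of each symbol. The number of data and engine agents equals the total number of these copies, so it is at most $7|\Lambda|$. At most $2|\Lambda|$ agents play some $z_\sigma$ or $w_l$. Hence some $K_l$ holds at least $21$ agents.

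If $l=j$, they all play $h_l$. Otherwise, by (P1), one of $G^0_{jl},G^1_{jl}$ beats at least half of those that do not play $h_l$. Create this guard from two agents playing $h_j$, and let it act. In both cases we obtain $11$ agents playing $h_l$. Two of them become the tools for $h_l\mapsto u_l$ and $h_l\mapsto u_l'$. These turn one more into $u_l$ and the last eight into $u_l'$. Then $u_l$ turns these eight into $\pk{\lambda(l)}$.

\emph{Step 5: packing.} The configuration is still armed, and the data agents carry at least eight copies of some $\sigma$. Reset again, so that data tasks are available. Perform packing reactions until at most one data agent carries $\pk{\sigma}$ and at most one carries $\pk{2\sigma}$. At least two then carry $\pk{4\sigma}$. Each of these packets was created together with an agent of $W$, so the configuration is running.
\end{proof}

\subsection{Choosing the Labels}

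\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $\Lambda=\Sigma\times\{0,1\}$, $\lambda(\sigma,b)=\sigma$ and $f(\sigma,b)=(\sigma,1-b)$. Let $\sigma$ be a most frequent symbol of $x$, and put $m=2\lfloor x_\sigma/2\rfloor$. Then $n/k-1\le m\le n$.

When two agents playing $z_\sigma$ meet, each draws $(\sigma,0)$ or $(\sigma,1)$ with a fair coin. We may read these coins, in order, from an independent sequence reserved for $\sigma$. A fair execution that never becomes running reads exactly $m$ of them. By Lemma~\ref{lem:starter}, such an execution requires one of the two values to occur at most once among the first $m$ coins. By Lemma~\ref{lem:engine}, all other fair executions are correct. So under every fair scheduler the probability of failure is at most
\[
2(m+1)2^{-m}\le4(n+1)2^{-n/k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\Lambda=\Sigma$ and let $\lambda$ be the identity. Split $\Sigma$ into $\lceil k/3\rceil$ blocks of size $2$ or $3$, and let $f$ permute each block cyclically. If $x\in X_r$, two repeated symbols lie in the same block, so one is the image of the other under $f$. A fair execution that never became running would draw both at least twice, contrary to Lemma~\ref{lem:starter}. Both statements now follow from Lemma~\ref{lem:engine}.
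\end{proof}

\section{Bounds on the Error of Pavlovian Protocols}
\label{sec:bound}

Let $\EQ(x)$ be true when all the symbols that occur in $x$ occur the same number of times, and this number is a multiple of $3$. This predicate is semilinear.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $r\le\lceil k/3\rceil$. For every Pavlovian protocol there is a constant $c$ such that its error for $\EQ$ is at least $2^{-c|x|}$ on infinitely many inputs $x\in X_r$.
\end{theorem}

Together with Theorem~\ref{thm:exact}, this gives the announced threshold.

\begin{corollary}\label{cor:third}
Let $k\ge2$ and $1\le r\le k$. Every semilinear predicate has a Pavlovian protocol without error on all sufficiently large inputs of $X_r$ if and only if $r>\lceil k/3\rceil$.
\end{corollary}

For the rest of the section, fix a Pavlovian protocol for which Theorem~\ref{thm:lower} fails. By Remark~\ref{rem:error}, it has the following property.

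\begin{quote}
$(*)$ Suppose that for every $x$ in an infinite subset of $X_r$, some scheduler reaches, with probability at least $2^{-O(|x|)}$, a configuration in which some agent is bound to output $o$ forever. Then $\EQ(x)=o$ for all but finitely many of these $x$.
\end{quote}

We first show that the protocol conserves the input linearly. This limits the ways in which two symbols can start to interact. We then find a third of the symbols that can be kept from starting.

\subsection{Conserved Quantities}

Let $Q$ be the set of strategies that occur in some execution from some input. We consider only rules with both left-hand strategies in $Q$. Running two populations side by side shows that each such rule $t$ becomes applicable in an execution from some input $y_t$. In particular, its right-hand strategies are in $Q$.

For $t:(s,q)\to(s',q')$, put $\Delta_t=s'+q'-s-q\in\Z^Q$. Let $V\subseteq\R^Q$ be the span of these vectors. The \emph{value} $v(s)$ of a strategy is its class in $\R^Q/V$. Every rule preserves the sum of the values. Put $e_\sigma=v(\iota(\sigma))$. An \emph{invariant} is a function $\varphi:Q\to\R$ whose sum over the agents is preserved by every rule.

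\begin{lemma}\label{lem:linear}
The vectors $e_\sigma$ are linearly independent. Moreover, there are an invariant $\varphi$ and a rule that strictly decreases the sum of $\varphi^2$ over the agents.
\end{lemma}

\begin{proof}
Let $\one\in\N^\Sigma$ be the all-ones vector. Choose a multiple $m$ of $3$ with $m\one\ge\one+2\sum_ty_t$, and put $x_N=Nm\one$. Then $\EQ(x_N)=1$.

Inside $x_N$, set aside $2N$ disjoint copies of $y_t$ for each rule $t$. Run each copy, along a fixed path, until $t$ is applicable, and apply $t$ in $N$ of these copies. At least $N$ agents of each symbol are untouched. Call the resulting configuration $C_N$. It is reached by $O(N)$ prescribed steps, so a scheduler obtains it with probability at least $2^{-O(N)}$.

For large $N$, the uniform scheduler must lead from $C_N$ to a $1$-stable configuration with probability at least $1/2$, since otherwise the error would be at least $2^{-O(N)}$. There are polynomially many configurations of size $|x_N|$. So one $1$-stable configuration $D_N$ is reached from $C_N$ with probability at least $N^{-O(1)}$. Restrict $N$ to a subsequence along which each coordinate of $D_N$ is constant or strictly increasing. Let $A\subseteq Q$ be the set of increasing coordinates. We claim that, for $z\in\Z^\Sigma$,
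\begin{equation}\label{eq:claim}
\sum_\sigma z_\sigma e_\sigma\in\operatorname{span}v(A)
\quad\Longrightarrow\quad z\text{ is a multiple of }\one.
\end{equation}

All the generating vectors are integral. So, after multiplying $z$ by a positive integer, the hypothesis gives
\begin{equation}\label{eq:relation}
\iota(z)+\sum_tn_t\Delta_t=a,\qquad n_t\in\Z,\quad a\in\Z^A.
\end{equation}
For $N<N'$, subtracting the runs to $D_N$ and $D_{N'}$ gives a relation of the same form. In that relation the input is a multiple of $\one$, and the right side $D_{N'}-D_N$ is positive on all of $A$. By adding a large multiple of it, we may assume that $a\ge0$. Neither change affects the conclusion of \eqref{eq:claim}.

For large $N$, start from $x_N+z$ and repeat the construction of $C_N$, but apply each rule $t$ in $N+n_t$ copies. By \eqref{eq:relation}, this leads to $C_N+a$. Leaving $a$ idle, we then reach $D_N+a$, with overall probability at least $2^{-O(N)}$. This configuration is $1$-stable, since it is part of $D_{N'}$ for large $N'$. By $(*)$, $\EQ(x_N+z)=1$ for large $N$. All coordinates of $x_N+z$ are positive, so they are equal. This proves \eqref{eq:claim}.

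The vectors of $V$ have coordinate sum $0$, so any relation $\sum z_\sigma e_\sigma=0$ satisfies $\sum z_\sigma=0$. By \eqref{eq:claim} there is no nonzero integer relation. As $V$ is rational, there is no real one either.

Finally, fix $\sigma$. Since $k\ge2$, \eqref{eq:claim} shows that $e_\sigma\notin\operatorname{span}v(A)$. So there is an invariant $\varphi$ that vanishes on $A$ and satisfies $\varphi(\iota(\sigma))=1$. The sum of $\varphi^2$ is at least $Nm$ in $\iota(x_N)$, whereas in $D_N$ it does not depend on $N$. Hence some rule decreases it.
\end{proof}

\begin{lemma}\label{lem:nohostile}
No strategy of $Q$ is hostile.
\end{lemma}

\begin{proof}
Let $\varphi$ be given by Lemma~\ref{lem:linear}. If $h\in Q$ is hostile and $b\in BR(h)$, then either $b=h$ or $(h,h)\to(b,b)$ is a rule. Therefore
\begin{equation}\label{eq:hostile}
h\in Q\text{ hostile}\quad\Longrightarrow\quad BR(h)\subseteq Q\text{ and }\varphi=\varphi(h)\text{ on }BR(h).
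\end{equation}
Suppose that such an $h$ exists. Adding a constant to $\varphi$ does not alter the effect of a rule on the sum of $\varphi^2$, so we may assume that $\varphi(h)=0$.

Let $q\in Q$ satisfy $\varphi(q)\ne0$. By \eqref{eq:hostile}, $q\notin BR(h)$. So when $q$ meets $h$, it moves to $BR(h)$, where $\varphi$ vanishes. Since $\varphi$ is an invariant, $\varphi=\varphi(q)$ on $N(h,q)$. In particular $h\notin N(h,q)$, so $q$ beats $h$. Also $h\notin BR(q)$, for otherwise $q$ would be hostile and \eqref{eq:hostile} would give $\varphi(h)=\varphi(q)$. Hence $BR(q)=N(h,q)$, and $\varphi=\varphi(q)$ on $BR(q)$.

Now take any rule $(s,q)\to(s',q')$. If $\varphi(s)=\varphi(q)$, it cannot decrease the sum of $\varphi^2$, by convexity. Otherwise we may assume by symmetry that $\varphi(q)\ne0$. Then $s\notin BR(q)$, so $s'=s$ or $s'\in BR(q)$. Thus $\varphi(s')$ is $\varphi(s)$ or $\varphi(q)$, and $\varphi(q')$ is the other one. No rule decreases the sum of $\varphi^2$, a contradiction.
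\end{proof}

\subsection{Symbols That Cannot Start Together}

Call $q\in Q$ \emph{active} if it beats some $s\in Q$. By Lemma~\ref{lem:nohostile}, we then have $N(s,q)=BR(q)$. The two players choose independently, so any two elements of $BR(q)$ differ by a vector of $V$. Hence we can define
\[
d(q)=v(b)-v(q)\qquad\text{for any }b\in BR(q).
\]
Conservation of values gives, for $s,q\in Q$,
\begin{align}
d(q)&=v(s)-v(q)&&\text{if $q$ beats $s$ and $s$ does not beat $q$,}\label{eq:oneway}\\
d(q)&=-d(s)&&\text{if $q$ and $s$ beat each other.}\label{eq:twoway}
\end{align}

A \emph{gate} is an active strategy $q$ with $d(q)\ne0$. Gates exist. Otherwise every rule would keep or exchange the values of its two agents, contrary to Lemma~\ref{lem:linear}.

Draw an arc from each active $q$ to each element of $BR(q)$. Every strategy of $Q$ is reachable along arcs from some $\iota(\sigma)$. Call $\sigma$ \emph{gated} if a gate is reachable from $\iota(\sigma)$. At least one symbol is gated.

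For gated $\sigma$, fix a shortest path from $\iota(\sigma)$ to a gate. Let $T_\sigma$ be its set of vertices, let $g_\sigma$ be its last vertex, and put $d_\sigma=d(g_\sigma)$. For any other $\sigma$, let $T_\sigma$ be the set of all strategies reachable from $\iota(\sigma)$. In both cases all strategies of $T_\sigma$ have value $e_\sigma$, and $T_\sigma$ contains no gate other than $g_\sigma$.

Define a graph on $\Sigma$ with two types of edges $\{\sigma,\tau\}$:
\begin{enumerate}
\item[(I)] $\sigma$ and $\tau$ are gated and $d_\sigma=-d_\tau$;
\item[(II)] $\sigma$ is gated and $d_\sigma=e_\tau-e_\sigma$.
\end{enumerate}

\begin{lemma}\label{lem:independent}
This graph has an independent set $S$ of size at least $\lceil k/3\rceil$ that contains a gated symbol.
\end{lemma}

\begin{proof}
Put two gated symbols in the same group when $d_\sigma=\pm d_\tau$, and put each other symbol in a group by itself. Edges of type (I) lie inside groups, and form a bipartite graph in each. Charge an edge of type (II) to the group of $\sigma$. The $e_\sigma$ are independent, so the vector $e_\tau-e_\sigma$, known up to sign, determines $\{\sigma,\tau\}$. Hence each group is charged at most one edge.

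Contract the groups. A connected component made of $m$ groups has at most $m$ edges of type (II), and $m-1$ of these form a spanning tree on its groups. Bipartite graphs joined along a tree form a bipartite graph. So the symbols of the component can be properly colored with two colors, except for at most one edge. Give a third color to one end of that edge. The whole graph is thus $3$-colorable, and some color class has size at least $\lceil k/3\rceil$.

If this class contains no gated symbol, add one. A gated symbol has at most one neighbor that is not gated. Remove that neighbor if it is in the class.
\end{proof}

\subsection{Playing in Lock-Step}
\label{sec:lockstep}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ be given by Lemma~\ref{lem:independent}. A \emph{profile} is a family $(s_\sigma)_{\sigma\in S}$ with $s_\sigma\in T_\sigma$.

Suppose that $s_\sigma$ beats $s_\tau$ in a profile, where possibly $\sigma=\tau$. We claim that $s_\tau$ also beats $s_\sigma$, and that neither is a gate. If $s_\tau$ did not beat $s_\sigma$, then $\sigma\ne\tau$, and \eqref{eq:oneway} would give $d(s_\sigma)=e_\tau-e_\sigma\ne0$. Then $s_\sigma=g_\sigma$, and $S$ would contain an edge of type (II). So \eqref{eq:twoway} applies. If $d(s_\sigma)\ne0$, it gives $\sigma\ne\tau$ and an edge of type (I) in $S$. The claim follows.

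In this situation, a \emph{move involving $\sigma$ and $\tau$} replaces each of $s_\sigma,s_\tau$ by one of its own best responses. For a gated symbol we require this to be the next vertex of its path, which exists by the claim. For any other symbol, every best response is allowed. The result is again a profile.

Consider the configuration with $2m$ agents on each strategy of a profile. Any move can be carried out on it in at most $2m$ steps. If $\sigma=\tau$, pair the agents of that block with one another. If $\sigma\ne\tau$, match the two blocks; they exchange their roles.

There are finitely many profiles. Fix a sequence of moves from $(\iota(\sigma))_{\sigma\in S}$ into a strongly connected set $\mathcal K$ of profiles that no move leaves. Let $Y_\sigma$ be the set of values taken by the component $s_\sigma$ in $\mathcal K$, and let $Y=\bigcup_{\sigma\in S}Y_\sigma$. Call $\sigma$ \emph{mobile} if some move in $\mathcal K$ involves it. A gated symbol is not mobile, since progress along its path cannot be undone.

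If $\sigma$ is not mobile, then $Y_\sigma$ consists of one strategy. This strategy occurs in a profile of $\mathcal K$ together with any given element of $Y$. So it beats no element of $Y$, and is beaten by none.

If $\sigma$ is mobile and $q\in Y_\sigma$, start from a profile of $\mathcal K$ with $s_\sigma=q$, and follow a path that contains a move involving $\sigma$. At the first such move we still have $s_\sigma=q$, and any best response may be chosen. So $BR(q)\subseteq Y_\sigma$.

It follows that once all agents play strategies of $Y$, they do so forever, under any scheduler. It also follows that an agent playing the strategy of a non-mobile symbol never changes again. Let $o$ be the output of this strategy for some gated symbol of $S$.

Let $x$ have $2m$ copies of each symbol of $S$ and no other symbol. Then $x\in X_r$. By $O(m)$ prescribed steps we reach a configuration in which some agent outputs $o$ forever. By $(*)$, $\EQ(x)=o$ for all large $m$. But $\EQ(x)$ is true exactly when $3$ divides $m$, a contradiction.
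\end{proof}

\section{The Power of Protocols with Vanishing Error}
\label{sec:power}

It remains to show that allowing errors has not enlarged the class of computable predicates. This does not depend on games.

\begin{theorem}\label{thm:semilinear}
If some population protocol has error $\err(x)\to0$ for a predicate $p$ as $|x|\to\infty$, then $p$ is semilinear.
\end{theorem}

With Theorem~\ref{thm:random}, we obtain the characterization.

\begin{corollary}\label{cor:char}
For a predicate $p$ over any finite alphabet, the following are equivalent:
\begin{enumerate}
\item $p$ is semilinear;
\item some Pavlovian protocol has error $2^{-\Omega(n)}$ for $p$;
\item some Pavlovian protocol has error tending to $0$ for $p$;
\item some population protocol has error tending to $0$ for $p$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:semilinear}]
Extend $p$ arbitrarily to vectors of size less than $2$. We prove by induction on $d$ that, for all $b\in\N^\Sigma$ and all nonzero $a_1,\dots,a_d\in\N^\Sigma$, the predicate $y\mapsto p(b+\sum y_ia_i)$ on $\N^d$ is semilinear. The case $d=0$ is trivial. Let $d\ge1$. We identify $y$ with the corresponding input, and write $p(y)$.

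\emph{Step 1: reduction to hyperplanes.} Let $Z$ be the intersection of $\N^d$ with an affine hyperplane of $\R^d$. The affine hull of $Z$ is rational, so $Z$ is semilinear. Every semilinear set is a finite union of linear sets with linearly independent periods \cite{Ito}, and here each of them has fewer than $d$ periods. By induction, $\{y\in Z:p(y)=1\}$ is semilinear. The same holds for finite unions of hyperplanes.

Let $\mathbf e=(1,0,\dots,0)$. It suffices to find an integer $\mu\ge1$ such that
\[
F=\{y\in\N^d:p(y)\ne p(y+\mu\mathbf e)\}
\]
is covered by finitely many hyperplanes. Indeed, let $Z$ then be the intersection of $\N^d$ with a finite union of hyperplanes covering $F+\mu\mathbf e$ and $\{y\in\N^d:y_1<\mu\}$. Outside $Z$ we have $p(y)=p(y-\mu\mathbf e)$. So $p(y)$ is the value of $p$ at the first point of $Z$ in the sequence $y,y-\mu\mathbf e,y-2\mu\mathbf e,\dots$. This is a Presburger definition of $p$.

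\emph{Step 2: ordering runs.} The configurations that are not $o$-stable form an upward closed set. By Dickson's lemma there is an integer $\kappa$ such that, for both values of $o$, whether $C$ is $o$-stable depends only on its coordinatewise truncation $\min(C,\kappa)$.

A \emph{run} $\rho$ consists of a point $y\in\N^d$ and a path
\[
C_0\xrightarrow{t_1}C_1\xrightarrow{t_2}\cdots\xrightarrow{t_m}C_m
\]
from its initial configuration to a stable one, where the $t_j$ are rules. Its output is that of $C_m$. Write $\rho\preceq\rho'$ when
\begin{itemize}
\item $y\le y'$;
\item $C_m\le C'_{m'}$, and these two configurations have the same truncation;
\item there is a strictly increasing map $\eta$ with $t_j=t'_{\eta(j)}$ and $C_j\le C'_{\eta(j)}$ for $1\le j\le m$.
\end{itemize}
Comparable runs have the same output. By the lemmas of Dickson and Higman, $\preceq$ is a well quasi-order. Put $\Pi(\rho)=\{y'-y:\rho\preceq\rho'\}$.

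We recall the amalgamation of runs \cite{Leroux,LS}. Given $\rho\preceq\rho'$, put
\[
U_0=C_0'-C_0,\qquad U_j=C'_{\eta(j)}-C_j\quad(1\le j\le m),\qquad U_{m+1}=C'_{m'}-C_m.
\]
The matched steps cut the other steps of $\rho'$ into segments $\alpha_0,\dots,\alpha_m$, and $\alpha_j$ leads from $C_j+U_j$ to $C_j+U_{j+1}$.

Suppose also that $\rho\preceq\rho''$. Add the agents $U_0$ to $\rho''$, insert $\alpha_0$ at the start, and insert $\alpha_j$ just after the $j$th matched step. This is possible because the configuration of $\rho''$ contains $C_j$ at that moment. The final configuration gains $U_{m+1}$. Its truncation is unchanged, since $U_{m+1}$ is supported on states of multiplicity at least $\kappa$. We obtain a run above $\rho$ with input $y''+y'-y$. Hence $\Pi(\rho)$, which contains $0$, is closed under addition.

\emph{Step 3: amalgamating on-line.} Choose a finite set $\mathcal B$ of runs such that every run is above one of them. Run the uniform scheduler from $y$ up to the first stable configuration. For large $y$, this gives a run with output $p(y)$ with probability at least $1/2$. So we can choose $\rho_y\in\mathcal B$, with output $p(y)$, that lies below this random run with probability at least $1/(2|\mathcal B|)$. We claim that, for fixed $\rho\in\mathcal B$ and $\pi\in\Pi(\rho)$,
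\begin{equation}\label{eq:pump}
p(y+\pi)=p(y)\quad\text{for all but finitely many $y$ with $\rho_y=\rho$.}
\end{equation}

Fix a run $\rho'$ witnessing $\pi$, with its segments $\alpha_j$. On the input $y+\pi$, a scheduler keeps the agents $U_0$ aside and schedules the other, \emph{main}, agents uniformly until their configuration is stable. It matches the steps of $\rho$ greedily: the $j$th match is the first main step after the previous match that uses $t_j$ and ends in a main configuration containing $C_j$. Greedy matching succeeds whenever some matching exists, and needs no knowledge of the future.

At the start, and just after each match, the scheduler attempts the corresponding segment $\alpha_j$. If a wrong rule is drawn, it gives up. Otherwise it sets aside agents forming $U_{j+1}$. The main configuration is then what it was before the segment, and the simulation resumes.

Each of the at most $m'$ inserted steps succeeds with probability at least $|Q|^{-2}$, whatever the past. So a $p(y)$-stable configuration is reached with probability at least $|Q|^{-2m'}/(2|\mathcal B|)$. This bound does not depend on $y$. Since the error tends to $0$, Remark~\ref{rem:error} gives \eqref{eq:pump}.

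\emph{Step 4: covering $F$.} For $\rho,\tilde\rho\in\mathcal B$, the set $\Pi(\rho)-\Pi(\tilde\rho)$ is a submonoid of $\Z^d$. Call the pair $(\rho,\tilde\rho)$ \emph{full} if the convex cone generated by this monoid is $\R^d$. In that case $\mathbf e$ is a nonnegative rational combination of its elements, so the monoid contains a positive multiple of $\mathbf e$. Choose $\mu$ such that $\mu\mathbf e$ belongs to the monoid of every full pair.

Up to finitely many points, $F$ is the union of the finitely many sets
\[
F_{\rho,\tilde\rho}=\{y\in F:\rho_y=\rho,\ \rho_{y+\mu\mathbf e}=\tilde\rho\}.
\]
If the pair is full, write $\mu\mathbf e=\pi-\tilde\pi$ with $\pi\in\Pi(\rho)$ and $\tilde\pi\in\Pi(\tilde\rho)$. Then $y+\pi=(y+\mu\mathbf e)+\tilde\pi$, and \eqref{eq:pump} shows that $F_{\rho,\tilde\rho}$ is finite.

If the pair is not full, its cone lies in a half-space. So there is a nonzero real linear form $\ell$ with $\ell\ge0$ on $\Pi(\rho)$ and $\ell\le0$ on $\Pi(\tilde\rho)$.

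The set $\ell(\Pi(\rho))$ contains no infinite strictly decreasing sequence. Otherwise the well quasi-order would give runs $\rho\preceq\rho'\preceq\rho''$ with $\ell(y''-y')<0$. All nonnegative integer multiples of $y''-y'$ are in $\Pi(\rho')$, and a translate of $\Pi(\rho')$ is contained in $\Pi(\rho)$ by transitivity. This contradicts $\ell\ge0$ on $\Pi(\rho)$. In the same way, $\ell(\Pi(\tilde\rho))$ contains no infinite strictly increasing sequence.

Now $F_{\rho,\tilde\rho}$ lies both in a translate of $\Pi(\rho)$ and in a translate of $\Pi(\tilde\rho)$. So $\ell(F_{\rho,\tilde\rho})$ contains no infinite strictly monotone sequence, and is therefore finite. Thus $F_{\rho,\tilde\rho}$ is covered by finitely many hyperplanes. So is $F$, and Step~1 completes the induction.
\end{proof}

\end{document}
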